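# Time-Varying Multi-Objective Optimization: Near-Optimal Regret Bounds for All Tradeoffs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying multi-objective optimization, several convex composite objectives drift, and only $K$ gradient and proximal evaluations of each are available per time step. We give an algorithm that bounds the dynamic regret for every weighting of the objectives simultaneously, in terms of the drift and of that weighting's own squared path length. We prove that the bound is optimal up to logarithmic factors, among all randomized algorithms, provided the objective values do not change faster than the minimizers are allowed to move. For a single weighting, the result corrects the main theorem of Shafiei and Marecek and improves polynomially on the best previous rates when the path is short.

**Keywords:** Time-varying · Multi-objective · Dynamic regret · Proximal oracle · Lower bound

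## 1 Introduction and Preliminaries

Decisions in power systems, robotics and machine learning must often balance several criteria while the data change. Only a few solver iterations fit between two updates, and the priorities may differ between users or be settled only later.

Shafiei and Marecek [1] model this with objectives $\phi_{i,t}=f_{i,t}+g_{i,t}$ whose parts change by at most $e$ per step. They fix one weight vector $\alpha$, set $\phi_t=\sum_i\alpha_i\phi_{i,t}$, and average the proximal-gradient steps of the individual objectives. Their main theorem states that

$$\sum_{t=1}^T\big(\phi_t(x^t)-\phi_t(x^{{\rm opt},t})\big)\le C_T+4(T-1)e+\|x^1-x^{{\rm opt},1}\|^2+W_T. \tag{1}$$

Here $C_T=|\phi_1(x^1)-\phi_1(x^{{\rm opt},T})|$, and $W_T$ is the sum of the squared movements of the minimizers. The same bound, divided by $\alpha_i$, is stated for objective $i$.

Inequality (1) must be corrected before it can be strengthened. Take $f_{i,t}=0$, $g_{1,t}(x)=2|x|$, $g_{2,t}(x)=-x$, equal weights, unit steps and $x^1=0$. The right side of (1) is zero. However, the method iterates $x\mapsto(x+1)/2$ and loses at least $1/4$ at every later step.

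This paper makes three contributions.

- **An upper bound for all weights at once.** Theorem 1 covers every weight in a convex set of dimension $d$ and every comparator sequence. The setting of [1] is $d=0$. The whole Pareto front of $n$ objectives is $d=n-1$.
- **A matching lower bound.** Theorem 2 shows, in particular, that no algorithm satisfies (1), even up to a constant factor.
- **A bound for each objective** without the factor $1/\alpha_i$ (Corollary 1).

For example, take one weight, smooth objectives, $K=1$, $e=1/T$ and $W_T\le1$. Then (1) would give regret $O(1)$, and the best previous bound we know is $O(T^{1/3})$ [7]. We show that the optimal regret is $T^{1/4}$, up to logarithms.

## 2 Related work

Dynamic regret goes back to Zinkevich [2], and bounds in terms of function variation to Besbes et al. [3]. For smooth convex losses with interior minimizers, Yang et al. [4] obtain regret linear in the path length, hence $O(1+\sqrt{TW_T})$. Zhao and Zhang [5] obtain bounds resembling (1), using either strong convexity or exact minimization. Madden et al. [6] prove tracking lower bounds in the strongly convex case.

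The closest result is due to Kamijima, Marumo and Takeda [7]. For a single objective with a time-invariant nonsmooth part, they bound the error at time $t$ by $O((Kt)^{-2}+(e/K)^{2/3}+e)$. Their guarantee holds at each step, has no logarithms and does not require knowing $e$. It does not benefit from a short path, and their lower bound concerns only the unaccelerated method.

For static convex problems, $O(\epsilon^{-(n-1)/2})$ exactly solved scalarizations approximate the Pareto front [8, 9], in line with Dudley's theorem [10]. In our setting the suitable scalarizations move over time, whereas a path-length bound needs a persistent warm start for each of about $\epsilon^{-d}$ weights. Our main step is to update all these warm starts with roughly $\epsilon^{-d/2}$ inexact solves.

We use several existing ideas. The inner solver is an accelerated method [14, 15] with Moreau smoothing [16]. Weights are grouped using the entropic barrier of Bubeck and Eldan [12], in the spirit of coverings by Macbeath regions [11]. Warm starts are pooled as specialists [17] with the Prod update [18], and the cost of pooling is cancelled by a negative term, as in [19]. The lower bound builds on the alternating chain of Woodworth and Srebro [20] and on smoothing a hard instance [21].

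## 3 Problem Formulation

Let $\phi_{i,t}=f_{i,t}+g_{i,t}:\mathbb R^N\to\mathbb R$ for $i\in[n]$ and $t\in[T]$, and let $F_t=(\phi_{1,t},\dots,\phi_{n,t})$. The weights of interest form a compact convex subset $\Lambda$ of the unit simplex, of dimension $d$. We identify its affine hull isometrically with $\mathbb R^d$ and write $\phi_t^\alpha=\langle\alpha,F_t\rangle$. The letters $c,C$ denote positive constants that depend only on $n$ and $\Lambda$.

**Assumption 1 (Problem Structure).**

1. Each $f_{i,t}$ is convex and has an $L$-Lipschitz gradient.
2. Each $g_{i,t}$ is convex and $G$-Lipschitz.
3. For $\alpha\in\Lambda$, each $\phi^\alpha_t$ has a minimizer in the ball $X$ of radius $D$ around $x^1$.

The constants $G$ and $D$ do not appear in [1]. Theorem 2 shows that the worst-case regret depends on both. Put $A=LD^2+GD$ and assume $A>0$. At a minimizer, the smooth part of $\phi_t^\alpha$ has gradient of norm at most $G$. Hence

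$$0\le\phi_t^\alpha(x)-\min\phi_t^\alpha\le4A\qquad(x\in X,\ \alpha\in\Lambda). \tag{2}$$

**Assumption 2 (Slow Changes).** For some $e\in[0,A]$, we have $|f_{i,t+1}-f_{i,t}|\le e$ and $|g_{i,t+1}-g_{i,t}|\le e$ everywhere.

We use the standard properties of the Moreau envelope $g^\mu(x)=\min_y\{g(y)+\|x-y\|^2/(2\mu)\}$ of a convex $G$-Lipschitz function. It is convex and $G$-Lipschitz, and $g-\mu G^2/2\le g^\mu\le g$. Its gradient $(x-{\rm prox}_{\mu g}(x))/\mu$ is $1/\mu$-Lipschitz. Taking envelopes does not increase the uniform distance between two functions.

## 4 The Algorithm and Preliminaries

**Assumption 3 (Processing Power).** At time $t$, the algorithm first commits to a decision $x^t(\alpha)$ for every $\alpha\in\Lambda$. It then performs $K\ge1$ iterations. In one iteration it may, for each $i$, evaluate $f_{i,t}$ and $\nabla f_{i,t}$ at one point, and obtain one point ${\rm prox}_{\mu g_{i,t}}(x)$ together with the value of $g_{i,t}$ there. The points, their order and the steps $\mu\ge0$ are arbitrary. The step $\mu=0$ gives $g_{i,t}(x)$.

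Only these evaluations are counted. For a sequence $u=(u_1,\dots,u_T)$ in $X$, we use two quantities:

(A) the dynamic regret ${\rm Reg}(\alpha,u)=\sum_t\big(\phi_t^\alpha(x^t(\alpha))-\phi_t^\alpha(u_t)\big)$;

(B) the squared path length $W_T(u)=\sum_{t<T}\|u_{t+1}-u_t\|^2$.

When each $u_t$ minimizes $\phi_t^\alpha$, these are the quantities in (1).

**The inner solver.** Fix an accuracy $\epsilon\in[A/T,A]$ and an integer $I\ge1$. For $v\in\Lambda$, let $h_t$ be $\phi_t^v$ with each $g_{i,t}$ replaced by its envelope of parameter $\epsilon/G^2$. If $G=0$, let $h_t=\phi_t^v$. Put

$$\tilde L=L+G^2/\epsilon,\qquad a_k=\frac{k}{2\tilde L},\qquad \eta_k=\frac{k(k+1)}{4\tilde L},\qquad\eta=\eta_I.$$

The routine ${\rm Solve}(v,z)$ starts from $x_0=z_0=z\in X$. For $k=1,\dots,I$ it computes

$$y_k=\frac{\eta_{k-1}x_{k-1}+a_kz_{k-1}}{\eta_k},\qquad z_k=\Pi_X\big(z_{k-1}-a_k\nabla h_{t_k}(y_k)\big),\qquad x_k=\frac{\eta_{k-1}x_{k-1}+a_kz_k}{\eta_k},$$

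where $t_k$ is the current time and $\Pi_X$ is the projection onto $X$. One more iteration, at some time $t'$, gives the *label* $\Phi=F_{t'}(x_I)$. The routine stores $(x_I,\Phi,t')$ in an archive and returns $\Phi$ and $s=z-z_I$.

**Lemma 1.** *Suppose ${\rm Solve}(v,z)$ runs within a window of $H$ time steps. For every $u\in X$ and every time $t$ among the next $H$ steps,*

$$\langle v,\Phi\rangle-\phi_t^v(u)\le\frac\epsilon2+10eH+\frac1\eta\Big(\langle s,z-u\rangle-\frac12\|s\|^2\Big).$$

*Proof.* Let $h=h_{t_k}$. Smoothness, the inequality $\tilde La_k^2\le\eta_k$ and convexity give

$$\eta_kh(x_k)\le\eta_{k-1}h(x_{k-1})+a_kh(u)+a_k\langle\nabla h(y_k),z_k-u\rangle+\tfrac12\|z_k-z_{k-1}\|^2.$$

By the projection inequality, the last two terms sum to at most $\frac12\|z_{k-1}-u\|^2-\frac12\|z_k-u\|^2$. Replacing $h_{t_k}$ by $h_{t_{k-1}}$ changes $h(x_{k-1})-h(u)$ by at most $4e(t_k-t_{k-1})$. Summing over $k$ therefore yields

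$$h_{t_I}(x_I)-h_{t_I}(u)\le4eH+\frac{\|z-u\|^2-\|z-s-u\|^2}{2\eta}.$$

Finally, $\langle v,\Phi\rangle\le h_{t_I}(x_I)+\epsilon/2+2eH$ and $h_{t_I}(u)\le\phi_t^v(u)+4eH$. ∎

**A metric on the weights.** Let $d\ge1$. For a continuous concave function $U$ on $\Lambda$, let $b_U$ be the convex conjugate of

$$\theta\mapsto\log\int_\Lambda\exp\big(\langle\theta,\beta\rangle+U(\beta)/\epsilon\big)\,d\beta .$$

Let $\alpha\in{\rm int}\,\Lambda$ and $\theta=\nabla b_U(\alpha)$. As in any exponential family, the normalized integrand has mean $\alpha$ and covariance $\nabla^2b_U(\alpha)^{-1}$. It is also log-concave. We need three known facts.

**(F1)** A centered real log-concave variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [12]. Thus the displayed function is standard self-concordant. Conjugation and addition preserve this property [14, §5.1], so every sum $b$ of functions $b_U$ is standard self-concordant on ${\rm int}\,\Lambda$.

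**(F2)** For such a sum, write $\|h\|_\alpha^2=h^\top\nabla^2b(\alpha)h$ and $r=\|\alpha'-\alpha\|_\alpha$. If $r<1$, then $\alpha'\in{\rm int}\,\Lambda$ and $\|\cdot\|_{\alpha'}\le\|\cdot\|_\alpha/(1-r)$. For all interior $\alpha,\alpha'$, we have $\langle\nabla b(\alpha')-\nabla b(\alpha),\alpha'-\alpha\rangle\ge r^2/(1+r)$ [14, §5.1].

**(F3)** There is a constant $\kappa=\kappa(d)$ such that every isotropic log-concave density $\pi$ on $\mathbb R^d$ has $\log(\pi(x)/\pi(0))\le\kappa$ everywhere, and $\log(\pi(x)/\pi(0))\ge-\kappa$ for $\|x\|\le1/9$ [13, Theorem 5.14]. Consequently,

$$\langle\nabla b_U(\alpha),\beta-\alpha\rangle+\big(U(\beta)-U(\alpha)\big)/\epsilon \tag{3}$$

is at most $\kappa$ for all $\beta\in\Lambda$. It is at least $-\kappa$ when $(\beta-\alpha)^\top\nabla^2b_U(\alpha)(\beta-\alpha)\le1/81$.

**Trackers.** Put $\delta=\epsilon/A$. Take a smallest $\delta$-net of $\Lambda$ and shrink it by the factor $1-\delta$ towards a fixed interior point. The resulting set $\mathcal E$ has at most $C\delta^{-d}$ elements and is a $C\delta$-net of $\Lambda$. Its distance from the boundary is at least $2c_1\delta$, for some $c_1=c_1(\Lambda)>0$.

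A *tracker* with parameters $(\epsilon,I)$ keeps a warm start $z_\alpha$ and a mass $w_\alpha$ for each $\alpha\in\mathcal E$. Initially $z_\alpha=x^1$ and $w_\alpha=1$. It updates them by the following procedure.

> **Sweep.** Mark all of $\mathcal E$ as pending, and let $b=b_0$ be the function $b_U$ for $U=0$. Repeat the following *stage* until nothing is pending.
>
> 1. While some pending $a$ is ungrouped in this stage, form a group with center $a$. It consists of all ungrouped pending $\alpha$ with $\|\alpha-a\|_a\le r_0:=1/(20\sqrt d)$.
> 2. Give each group the $2d$ vertices $a\pm\frac1{20}\nabla^2b(a)^{-1/2}\mathbf e_k$, where $\mathbf e_k$ are the coordinate vectors. They lie in $\Lambda$ by (F2). Write each member as a convex combination $\alpha=\sum_v\pi_{\alpha v}v$ of them.
> 3. For each vertex $v$ of each group, let $z_v$ be the average of the members' $z_\alpha$ with coefficients proportional to $w_\alpha\pi_{\alpha v}$, or $x^1$ if all these vanish. Compute $(\Phi_v,s_v)={\rm Solve}(v,z_v)$.
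> 4. Let $U(\beta)=\min_v\langle\beta,\Phi_v\rangle$, the minimum being over all vertices of this stage. *Accept* a group if all its members satisfy $U(\alpha)\le\sum_v\pi_{\alpha v}U(v)+2\kappa\epsilon$.
> 5. Members of accepted groups cease to be pending. For each of them, compute $r_\alpha=\sum_v\pi_{\alpha v}\langle s_v,z_v-z_\alpha\rangle$ and update
> $$w_\alpha\leftarrow w_\alpha\Big(1+\frac{r_\alpha}{16D^2}\Big),\qquad z_\alpha\leftarrow\Pi_X\Big(z_\alpha-\frac12\sum_v\pi_{\alpha v}s_v\Big).$$
> 6. Set $b\leftarrow b+b_U$.

If $d=0$, there is one group with the single vertex $v=\alpha$, and it is accepted at once. Lemma 2 below bounds the number of calls to Solve in a sweep by an integer $\mathcal M\le C\delta^{-d/2}\log^{1+d/2}(2T)$.

> **Algorithm 1.** Create one tracker for each pair with $\epsilon\in\{A,A/2,A/4,\dots\}\cap[A/T,A]$ and $I\in\{1,2,4,\dots\}\cap[1,2T]$. The $J=O(\log^2(2T))$ trackers take iterations in turn and share one archive.
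>
> Each tracker divides time into windows of $H=\lceil J\mathcal M(I+1)/K\rceil$ steps and performs one sweep per window. It stays idle if $eH>A$.
>
> The decision $x^t(\alpha)$ is the archived point that minimizes $\langle\alpha,\Phi\rangle+2e(t-t')$, or $x^1$ if the archive is empty.

The algorithm is deterministic. It uses $L,G,D,e,K$ and $T$, but needs no information about path lengths.

## 5 Main Results

For $W\ge0$, put $\gamma=\max\{1/T,\ \sqrt{W/T}/D\}$ and

$$B(\epsilon)=\min\{T,\epsilon/e\},\qquad\rho(\epsilon)=D\min\big\{1,\sqrt{\gamma B(\epsilon)}\big\},$$

$$Q(\epsilon,\rho)=\Big(\frac A\epsilon\Big)^{d/2}\max\Big\{1,\ \rho\sqrt{\frac L\epsilon},\ \frac{\rho G}\epsilon\Big\},$$

with $B(\epsilon)=T$ if $e=0$. Informally, a solution stays $\epsilon$-accurate for $B$ steps, $\rho$ is the amortized distance from a warm start to the next solution, and $Q$ is the cost of refreshing all solutions. Define

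$$\epsilon_*(W)=\min\big\{\epsilon\in[\max\{e,A/T\},A]:\ Q(\epsilon,\rho(\epsilon))\le KB(\epsilon)\big\}. \tag{4}$$

The set is closed, and it contains $A$ because $Q(A,\rho)=1$ for $\rho\le D$. Corollary 2 gives a closed form.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$${\rm Reg}(\alpha,u)\le C\,T\,\epsilon_*\big(W_T(u)\big)\log^{4+d/2}(2T)$$

*simultaneously for all $\alpha\in\Lambda$ and all sequences $u$ in $X$.*

The proof rests on two lemmas.

**Lemma 2.** *If $eH\le A$, a sweep makes at most $C\delta^{-d/2}\log^{1+d/2}(2T)$ calls to Solve and ends within its window.*

*Proof.* We may assume $d\ge1$. Consider stage $k$, and suppose that the earlier stages ended within the window.

*Derivatives of $b$.* Let $t_0$ be the first time of the window. Subtracting $\langle\beta,F_{t_0}(x^1)\rangle$ from each $U$ changes $b$ by an affine function, which does not affect the sweep. After this subtraction, (2) shows that $U$ is a minimum of affine functions bounded by $6A$ on $\Lambda$. Hence $U/\epsilon$ is $C/\delta$-Lipschitz.

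Let $\alpha$ be at distance at least $c_1\delta$ from the boundary. In (3), take $\beta-\alpha$ of length $c_1\delta$ in the direction of $\nabla b_U(\alpha)$. This gives $\|\nabla b_U(\alpha)\|\le C/\delta$, so $\|\nabla b(\alpha)\|\le\Theta:=Ck/\delta$.

For $\alpha\in\mathcal E$ and $\|h\|=c_1\delta$, fact (F2) now gives $\|h\|_\alpha-1\le2\Theta\|h\|$. Therefore $\nabla^2b(\alpha)\preceq(Ck/\delta)^2\,{\rm Id}$.

*Number of groups.* If the center $a'$ is chosen after the center $a$, then $\|a'-a\|_a>r_0$. By (F2), $\langle\nabla b(a')-\nabla b(a),a'-a\rangle\ge r_0^2/2$. The points $a+\nabla b(a)/\Theta$ are thus $r_0/\sqrt\Theta$-separated. They lie in a ball of radius $3$, so there are at most $C(k/\delta)^{d/2}$ groups.

*Number of stages.* Suppose that, in some stage, one member $\alpha$ of a group has $\nabla^2b_U(\alpha)\preceq\nabla^2b(\alpha)$. By (F2), every $\beta$ in the convex hull of the group's vertices satisfies

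$$\|\beta-\alpha\|_\alpha\le\frac{1/20+r_0}{1-r_0}\le\frac2{19}<\frac19 .$$

By (F3), $U$ is within $\kappa\epsilon$ of an affine function on this hull, so the group is accepted.

It follows that step 6 at least doubles $\det\nabla^2b(\alpha)$ for every member of a rejected group. Initially $\nabla^2b_0\succeq{\rm Id}/2$, since $\Lambda$ has diameter at most $\sqrt2$. A weight pending at stage $k$ therefore forces $2^{k-1-d}\le(Ck/\delta)^{2d}$. As $\delta\ge1/T$, this gives $k\le C\log(2T)$.

The product of the two bounds, times $2d$, defines $\mathcal M$. A window provides at least $\mathcal M(I+1)$ iterations to the tracker, so stage $k$ also ends within it. Induction on $k$ completes the proof. ∎

**Lemma 3.** *For the parameters of every tracker, every $\alpha\in\Lambda$ and every sequence $u$ in $X$, the losses $\Delta_t=\phi_t^\alpha(x^t(\alpha))-\phi_t^\alpha(u_t)$ satisfy*

$$\Delta_t\le C(\epsilon+eH)+2D^2/\eta\qquad(t>H), \tag{5}$$

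$$\sum_{H<t\le T}\Delta_t\le CT(\epsilon+eH)+\frac{CH}\eta\Big(D^2\log(2T)+D\sqrt{TW_T(u)}\Big). \tag{6}$$

*Proof.* If $eH>A$, both claims follow from (2). Otherwise, choose $a\in\mathcal E$ within $C\delta$ of $\alpha$. Let $t$ lie in window $m+1$, and consider the stage of sweep $m$ in which $a$ was accepted. Let $\Phi$ be the label attaining $U(a)$.

The decision rule and Assumption 2 give $\phi_t^\alpha(x^t(\alpha))\le\langle\alpha,\Phi\rangle+4eH$. The affine function $\beta\mapsto\langle\beta,\Phi-F_t(u_t)\rangle$ is bounded by $8A$ on $\Lambda$, so it is $CA$-Lipschitz. Hence

$$\Delta_t\le U(a)-\phi_t^a(u_t)+C(\epsilon+eH).$$

Now use the acceptance test, the bound $U(v)\le\langle v,\Phi_v\rangle$, Lemma 1 and the identity $\sum_v\pi_{av}\phi_t^v=\phi_t^a$. They give

$$\Delta_t\le C(\epsilon+eH)+\frac{Y_t}\eta,\qquad Y_t=\sum_v\pi_{av}\Big(\langle s_v,z_v-u_t\rangle-\frac12\|s_v\|^2\Big).$$

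Each bracket is at most $\frac12\|z_v-u_t\|^2\le2D^2$, which proves (5).

Let $z^m,w^m$ be the values of $z_a,w_a$ before sweep $m$. Put $s=\sum_v\pi_{av}s_v$ and $\Sigma=\sum_v\pi_{av}\|s_v\|^2$. Then

$$Y_t=(r_a-\Sigma/4)+\big(\langle s,z^m-u_t\rangle-\Sigma/4\big).$$

We have $\|s\|^2\le\Sigma$, $r_a^2\le4D^2\Sigma$ and $|r_a|\le4D^2$. Apply $x-x^2\le\log(1+x)$, valid for $|x|\le1/4$, to the first bracket, and nonexpansiveness of $\Pi_X$ to the second:

$$Y_t\le16D^2\log\frac{w^{m+1}}{w^m}+\|z^m-u_t\|^2-\|z^{m+1}-u_t\|^2. \tag{7}$$

The masses stay positive. Within each group, the choice of $z_v$ gives

$$\sum_\beta w_\beta r_\beta=\sum_v\Big\langle s_v,\sum_\beta w_\beta\pi_{\beta v}(z_v-z_\beta)\Big\rangle=0.$$

Since groups are accepted or rejected as a whole, the total mass is conserved. Thus $w^m\le|\mathcal E|\le CT^d$.

Sum (7) over the times $t>H$ in one residue class modulo $H$. The logarithms telescope. So do the squared distances, up to $4D$ times the distance between successive comparators. The sum is at most $16D^2\log|\mathcal E|+4D^2+4D\sqrt{TW_T(u)}$. Adding the $H$ classes proves (6). ∎

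*Proof of Theorem 1.* Let $\lambda=C\log^{3+d/2}(2T)$ with $C$ large. Given $\epsilon\in[A/T,A]$ and $\rho\in(0,D]$, round $\epsilon$ and $\max\{1,\rho\sqrt{L/\epsilon},\rho G/\epsilon\}$ up to the grids of Algorithm 1. This selects a tracker with accuracy at most $2\epsilon$ and

$$H\le\lambda\max\{1,Q(\epsilon,\rho)/K\},\qquad1/\eta\le8\epsilon/\rho^2. \tag{8}$$

Let $W=W_T(u)$, $\epsilon_*=\epsilon_*(W)$, $B=B(\epsilon_*)$ and $\rho=\rho(\epsilon_*)$. The tracker for $(\epsilon_*,\rho)$ has $H\le\lambda B$, so $eH\le\lambda\epsilon_*$. If $\rho=D$, apply (5). Otherwise $\rho^2=D^2\gamma B$, and we apply (6) with $\sqrt{TW}\le\gamma TD$ and $\gamma T\ge1$. In both cases the times $t>H$ contribute at most $C\lambda T\epsilon_*\log(2T)$.

It remains to treat $t\le\min\{H,T\}$. First,

$$Q(\epsilon_*,D)\le(D/\rho)KB=K\max\{B,\sqrt{B/\gamma}\}\le KT.$$

The function $\epsilon\mapsto\epsilon Q(\epsilon,D)$ is a maximum of monomials, so on $[\epsilon_*,A]$ it is largest at an endpoint. Since $A\le T\epsilon_*$, it is at most $KT\epsilon_*$ on this interval.

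Put $\epsilon=2\lambda T\epsilon_*/t$. If $\epsilon>A$, then $\Delta_t\le4\epsilon$ by (2). Otherwise $t\ge2\lambda$ and $Q(\epsilon,D)\le Kt/(2\lambda)$. By (8), the tracker for $(\epsilon,D)$ then has windows of length at most $t/2$. As $et\le\lambda\epsilon_*\le\epsilon$, inequality (5) gives $\Delta_t\le C\epsilon$. Summing over $t$ contributes another $C\lambda T\epsilon_*\log(2T)$. ∎

Because the theorem holds for all weights against the same comparator, it also controls the individual objectives.

**Corollary 1.** *Let $\Lambda$ be the whole simplex, let $u$ be a sequence in $X$, and let $R$ be the bound of Theorem 1. There is a finite convex combination $\bar x^t=\sum_k\theta_kx^t(\alpha^k)$, with $\theta_k$ and $\alpha^k$ independent of $t$, such that*

$$\sum_t\big(\phi_{i,t}(\bar x^t)-\phi_{i,t}(u_t)\big)\le R\qquad\text{for every }i.$$

*Proof.* The archive is finite, so the vectors $\sum_t(F_t(x^t(\alpha))-F_t(u_t))$ form a finite set. For each $\alpha$, one of them has inner product at most $R$ with $\alpha$. By the minimax theorem, some convex combination of them has all coordinates at most $R$. Jensen's inequality finishes the proof. ∎

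The combination is chosen in hindsight, and it must depend on $u$. For $\phi_{1,t}=|x-1|$ and $\phi_{2,t}=|x+1|$, both $1$ and $-1$ minimize the equally weighted sum. Every trajectory has regret at least $T$ in some objective against one of them.

We now show that Theorem 1 is optimal up to logarithms.

**Theorem 2.** *Suppose $\Lambda$ is not a single vertex of the simplex. Fix $W\ge0$, and let $\epsilon_*=\epsilon_*(W)$, $B=B(\epsilon_*)$ and $\rho=\rho(\epsilon_*)$. Assume*

$$\epsilon_*\le L\rho^2+G\rho, \tag{9}$$

*which holds whenever $e\le A\gamma$. If $N$ is large enough, then for every randomized algorithm obeying Assumption 3 there is an instance satisfying Assumptions 1–2 with the following properties:*

- *every $\alpha\in\Lambda$ has a sequence $u(\alpha)$ of minimizers in $X$ with $W_T(u(\alpha))\le W$;*
- *for some $\alpha\in\Lambda$, we have $\mathbb E\,{\rm Reg}(\alpha,u(\alpha))\ge cT\epsilon_*$.*

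*Proof.* If $e\le A\gamma$, then $\rho/D\ge(\rho/D)^2\ge\epsilon_*/A$, which gives (9).

If $\epsilon_*=A/T$, it suffices to treat the horizon $T=1$, where $\epsilon_*=A$, $B=1$ and $\rho=D$, and then freeze the instance. If $\epsilon_*=e$, then $B=1$. In all other cases, continuity gives equality in (4). We may therefore assume

$$B=1\quad\text{or}\quad Q(\epsilon_*,\rho)=KB. \tag{10}$$

We construct $M$ weights, each of which requires finding its own hidden chain of $\ell$ vectors. A query advances only one chain, and the chains are replaced every $O(B)$ steps. The variables are $(\xi,\zeta,y)\in\mathbb R^d\times\mathbb R^M\times\mathbb R^{N'}$. The parameters $\sigma\ge8$ and $\ell\ge4$ are fixed in Step 3. Put $\varrho=\rho/D$, $\bar B=\lfloor B\rfloor$, $\nu=\ell/\varrho$ and $\tau=1/(4\ell)$.

*Step 1: each weight selects a chain.* After renumbering the objectives, $\Lambda$ contains a relative ball on which $\alpha_1\in[\omega,1-\omega]$, for some $\omega=\omega(\Lambda)>0$. In this ball choose $M\ge c\sigma^{d/2}$ weights $\alpha^j$ at mutual distance at least $\sqrt{32/\sigma}$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the direction space of $\Lambda$, and let $\xi_j=P\alpha^j$.

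Let $S(\xi,\zeta)$ be the Moreau envelope, with parameter $1/\sigma$, of

$$\max\Big\{2\sigma\big(\|(\xi,\zeta)\|-4\big),\ \max_j\big[\sigma\langle\xi_j,\xi\rangle-\tfrac\sigma2\|\xi_j\|^2-8\zeta_j\big]\Big\}.$$

Then $S$ is $2\sigma$-Lipschitz and has a $\sigma$-Lipschitz gradient. Moreover $S(0)\le0$ and $S\ge2\sigma\|(\xi,\zeta)\|-10\sigma$. By the separation of the $\xi_j$, the $j$th affine piece attains the maximum at $(\xi_j,(1+8/\sigma)\mathbf e_j)$. Hence

$$\nabla S(2\xi_j,\mathbf e_j)=(\sigma\xi_j,-8\mathbf e_j). \tag{11}$$

*Step 2: the chains.* For integers $m\ge0$ with $3m\bar B<T$, let $\mathcal T_m=\{3m\bar B+1,\dots,3m\bar B+\bar B\}$. These sets contain at least a third of $[T]$. Call $m$ *current* at time $t$ if ${\rm dist}(t,\mathcal T_m)<\bar B$. At most one $m$ is current.

Draw a uniformly random orthonormal family $(v_{mjk})$ in $\mathbb R^{N'}$, with $j\in[M]$ and $k\in[\ell]$. For a given pair $(m,j)$, write $y_k=(\sqrt\ell/\varrho)\langle v_{mjk},y\rangle$, $y_0=1$ and $y_{\ell+1}=0$. For a parity $\iota\in\{0,1\}$, set

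$$\Gamma^\iota_{mj}(y)=\sum_{k\in[\ell],\ k\equiv\iota}(y_{k-1}-y_k-\tau)_+,\qquad V_{mj}(y)=\sum_{k=0}^\ell\max\{0,\,-y_k-\tau,\,y_{k+1}-y_k-2\tau\}.$$

These functions are convex and $\nu$-Lipschitz. The total descent of $y_0,\dots,y_{\ell+1}$ exceeds its total ascent by $1$. This and telescoping give

$$\tfrac34-y_\ell\le\Gamma^0_{mj}+\Gamma^1_{mj}\le V_{mj}+2. \tag{12}$$

Let $q(\zeta)=8\max\{1,\|\zeta\|\}$ and define

$$h_\circ=q(\zeta)+\max\Big\{2\nu(\|y\|-2),\ \max_{m,j}V_{mj}(y)\Big\},$$

$$\psi^\iota_{mj,t}=8\zeta_j+\Gamma^\iota_{mj}(y)-\frac{2\,{\rm dist}(t,\mathcal T_m)}{\bar B},\qquad h_t^\iota=\max\Big\{h_\circ,\ \max_{m,j}\psi^\iota_{mj,t}\Big\}.$$

The function $h_t^\iota$ is convex and $3\nu$-Lipschitz, and it changes by at most $2/\bar B$ per step. By (12), the terms with $m$ not current never exceed $h_\circ$.

Also by (12), $\psi^\iota_{mj,t}\ge h_\circ$ is possible only when $\zeta$ lies in $Z_j=\{\zeta:q(\zeta)-8\zeta_j\le2\}$. On $Z_j$ we have $\zeta_j\ge\frac34\max\{1,\|\zeta\|\}$, so the sets $Z_j$ are disjoint.

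*Step 3: the instance.* Let $\epsilon=c_0\epsilon_*$ for a small constant $c_0$. Put $\bar L=LD^2/(121\epsilon)$, $\bar G=GD/(11\epsilon)$ and

$$\sigma=\max\{\bar L/2,\bar G/4\},\qquad\ell=\Big\lfloor\frac\varrho6\max\big\{\sqrt{\omega\bar L},\bar G\big\}\Big\rfloor.$$

If $\sqrt{\omega\bar L}\ge\bar G$, a hat denotes the Moreau envelope with parameter $\mu=\omega/(18\nu^2)$. Otherwise $\mu=0$ and a hat has no effect. In both cases $h_t^\iota-\omega/4\le\hat h_t^\iota\le h_t^\iota$. With $(\xi,\zeta,y)=11(x-x^1)/D$, define

$$\phi_{i,t}(x)=\epsilon\Big[S(\xi,\zeta)-\sigma\langle P\mathbf e_i,\xi\rangle+\hat h_t^{\iota(i)}(\zeta,y)\Big],$$

where $\iota(1)=1$ and $\iota(i)=0$ for $i>1$.

The linear term goes into $f_{i,t}$. So does $S$ if $\bar L/2\ge\bar G/4$, and so does $\hat h$ if $\mu>0$. The remaining terms form $g_{i,t}$. Each of $S$ and $\hat h$ uses at most half of the allowance $L$ or $G$. The instance is constant in time if $B=T$. Otherwise it changes by at most $4\epsilon/B=4c_0e\le e$ per step.

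By (9), $\max\{\rho\sqrt{L/\epsilon_*},\rho G/\epsilon_*\}\ge1/2$. For small $c_0$ we therefore have $\sigma\ge8$, $\ell\ge4$ and $M\ell\ge c\,c_0^{-1/2}Q(\epsilon_*,\rho)$. By (10), we can fix $c_0$ so that

$$2nK(\bar B-1)\le M\ell/2. \tag{13}$$

*Step 4: the minimizers.* Fix $\alpha\in\Lambda$. Since $\hat h_t^\iota\ge\hat q$,

$$\phi_t^\alpha/\epsilon\ \ge\ S-\sigma\langle P\alpha,\xi\rangle+\hat q. \tag{14}$$

By Step 1 and $\hat q\ge\hat q(0)$, the right side has a minimizer $(\xi,\zeta)$ of norm at most $10$. Let $\zeta'={\rm prox}_{\mu q}(\zeta)$. Choose $j$ with $\zeta'\in Z_j$, or any $j$ if there is none. Put

$$y^t=\frac\varrho{\sqrt\ell}\sum_m\theta_{m,t}\sum_kv_{mjk},$$

where $\theta_{m,t}\in[0,1]$ equals $1$ for the current $m$. If $\|y^t\|\le2$, then $h_t^\iota(\zeta',y^t)=q(\zeta')$. Thus (14) is an equality at $(\xi,\zeta,y^t)$, and this point is a minimizer of norm less than $11$.

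If $\gamma=1/T$, take $\theta_{m,t}=1$ throughout. Then $\|y^t\|^2\le(B/T)(T/(3\bar B)+1)\le2$, and the minimizer does not move.

Otherwise, let $\theta_{m,t}$ be $2-\varrho^2{\rm dist}(t,\mathcal T_m)/B$, clipped to $[0,1]$. At any time at most $4/\varrho^2$ of these coefficients are nonzero, and each changes by at most $\varrho^2/B\le\gamma$ per step. Hence $\|y^t\|\le2$, and $W_T\le8T\gamma^2D^2/121\le W$.

*Step 5: one query reveals at most one vector.* The algorithm makes at most $nK$ queries involving $h$ per time step. Each can be answered from one proximal point of $S'+h_t^\iota$ and the value there, where $S'\in\{0,S\}$.

We simulate these answers. The simulator keeps counters $k_{mj}$, initially zero, and calls $v_{mjk}$ *revealed* if $k\le k_{mj}$. To *truncate* a function, it deletes each summand of $\Gamma^\iota_{mj}$, and each entry of a maximum in $V_{mj}$, that involves an unrevealed vector. This gives a convex minorant. A query is answered as follows.

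1. Compute the proximal point $x'$ for $S'$ plus the truncated $h_\circ$. If no $m$ is current, or the $\zeta$-part of $x'$ lies in no $Z_j$, return $x'$ and the truncated value.
2. Otherwise, take the corresponding $m$ and $j$. Increase $k_{mj}$ by one, unless $k_{mj}\equiv\iota$ or $k_{mj}=\ell$. Return the proximal point $x''$ for $S'$ plus the truncated $\max\{h_\circ,\psi^\iota_{mj,t}\}$, with its value.

Call a point *clean* if $|\langle v,y\rangle|\le\tau\varrho\|y\|/(10\sqrt\ell)$ for all $v$ unrevealed when the point is computed. At a clean point, the two truncated functions above equal their originals. Indeed:

- If $\|y\|\ge5$, truncated and original functions all equal $q+2\nu(\|y\|-2)$.
- If $\|y\|<5$, unrevealed coordinates satisfy $|y_k|\le\tau/2$. Each deleted entry of a $V_{mj}$ is then dominated by a retained one. By the parity rule, each deleted summand of $\Gamma^\iota_{mj}$ involves two unrevealed coordinates, so it vanishes.

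If a convex minorant agrees with a function at the minorant's proximal point, the two have the same proximal point. So when $x'$ and $x''$ are clean, they are the proximal points for the untruncated functions, and an answer returned in rule 1 is correct.

In rule 2, either $\psi^\iota_{mj,t}\ge h_\circ$ at $x''$, or $x''$ locally solves the problem for $h_\circ$ and so equals $x'$. In both cases its $\zeta$-part lies in $Z_j$, where no other $\psi$ exceeds $h_\circ$. This answer is therefore correct too.

Run the algorithm against the simulator. Each $x'$, each $x''$, each decision $x^t(\alpha^j)$ and each choice of a vector to reveal depends only on the algorithm's coins and the vectors already revealed. Given these, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. The numbers of points and vectors are bounded independently of $N'$. By Chebyshev's inequality and a union bound, for large $N'$ all these points are clean with probability at least $1/2$. On that event, the simulated run is the true run.

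*Step 6: the regret.* Work on this event and let $t\in\mathcal T_m$. Before time $t$, the index $m$ was current for at most $2(\bar B-1)$ steps. By (13), $v_{mj\ell}$ is still unrevealed for at least $M/2$ indices $j$. For such $j$, at the decision $x^t(\alpha^j)$,

$$\alpha^j_1h_t^1+(1-\alpha_1^j)h_t^0\ge8\zeta_j+\omega/2.$$

This follows from (12) if $\|y\|<5$, and from the term $2\nu(\|y\|-2)$ otherwise. Hence

$$\phi_t^{\alpha^j}(x^t(\alpha^j))/\epsilon\ \ge\ \big[S-\sigma\langle\xi_j,\xi\rangle+8\zeta_j\big]+\omega/4.$$

By (11), the bracket is smallest at $(2\xi_j,\mathbf e_j)$. There $8\zeta_j=q\ge\hat q$, so by Step 4 the bracket is at least $\min\phi_t^{\alpha^j}/\epsilon$. The decision thus loses at least $\omega\epsilon/4$.

All other losses are nonnegative. The expected regret, averaged over $j$ and the random family, is therefore at least $\omega\epsilon T/48$. Some family and some $j$ attain this value. ∎

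**Corollary 2.** *Let $\Lambda$ be as in Theorem 2, let $L=D=1$ and $G\in\{0,1\}$, and let $e\le\min\{1,\gamma\}$. Put $p=d+2$ if $G=0$ and $p=d+3$ if $G=1$. Up to logarithmic factors in $T$, the dimension-free minimax regret against minimizers with $W_T\le W$ is*

$$1+Te+T(KT)^{-\frac2{p-1}}+T\min\Big\{\Big(\frac eK\Big)^{\frac2{p+1}},\ \Big(\frac{\gamma e}{K^2}\Big)^{\frac1p}\Big\}.$$

*Proof.* Here $\rho(\epsilon)^2\ge\min\{1,\epsilon\}$, so $Q$ is of order $\rho\,\epsilon^{-(p-1)/2}$. Up to constants, the condition in (4) reads $\epsilon^{-(p-1)/2}\le K\max\{B,\sqrt{B/\gamma}\}$. The right side increases with $B$, so the condition holds exactly when it holds for both $B=T$ and $B=\epsilon/e$. Solve for $\epsilon$ and apply Theorems 1 and 2. ∎

For $d=0$ and $G=0$, the first entry of the minimum is the rate of [7]. The second is smaller whenever $\gamma<(eK^2)^{1/3}$.

With $d=0$, $K=1$, $e=1/T$ and $W=1$, every algorithm has worst-case regret $\Omega(T^{1/4})$ if $G=0$ and $\Omega(T^{1/2})$ if $G=1$. By (2), the right side of (1) is bounded on these instances, so no algorithm satisfies (1).

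## 6 Conclusions

One run of Algorithm 1 serves every tradeoff between drifting composite objectives and adapts to the path length of each. Under (9), its regret has the optimal dependence on $L$, $G$, $D$, $e$, $W_T$, $K$ and $T$, up to logarithms.

Three questions remain open. The logarithmic factors may be removable. When (9) fails, Theorem 1 still applies, but we do not claim that it is optimal. Finally, we count only gradient and proximal evaluations. The algorithm also stores $O(T^d)$ warm starts per tracker and evaluates $d$-dimensional integrals, and a cheaper implementation would be useful.
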